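\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact worst-case error of one-shot Slepian-Wolf coding with at least $\log 3$ bits of overhead per encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-shot achievability theorems for Slepian-Wolf coding with two encoders require the code lengths to exceed three max-entropy lower bounds by $\log(1/\eps_1)$, $\log(1/\eps_2)$ and $\log(1/\eps_3)$ bits, and they pay $\eps_1+\eps_2+\eps_3$ in error probability. We find the least error that these conditions can guarantee for all finite sources, whenever $\eps_1,\eps_2\le 1/2$ and $3\eps_3\le\min\{\eps_1,\eps_2\}$. In particular, suppose that each encoder adds $\Delta\ge\log 3$ bits to a pair of lengths satisfying the unsmoothed lower bounds. Then the worst-case error is exactly $1-(1-e^{-\lambda})/\lambda$, where $1/\lambda=2^\Delta-1/4$. The lower bound holds for all $\Delta\ge0$ and comes from a source supported on a random cross. The matching code uses non-uniform binning adapted to the source. As the error tends to zero, this code saves two bits per encoder over the union bound, and at least one bit over all encoders drawn independently of the source.
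\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{sw} proved that two correlated memoryless sources can be compressed separately at the same total rate as jointly. Cover's random binning \cite{cover} attains this rate with encoders that know nothing about the source. When the source is used only once, terms that vanish in the asymptotic analysis become visible. One can then ask exactly how much separate encoding costs, and whether binning is still the best way to do it.

Renner and Wolf \cite{rw} described one-shot compression with a single encoder by smooth R\'enyi entropies. Sharma and Warsi treated two encoders in Ref.~\cite{shw}. They showed that the two lengths and their sum are at least $H_0^\eps(X|Y)$, $H_0^\eps(Y|X)$ and $H_0^\eps(X,Y)$. They also gave a hashing protocol based on a one-shot typical set. Its three rate conditions carry the additive terms $\log(1/\eps_i)$, $i=1,2,3$, and its error bound is $\eps_0+\eps_1+\eps_2+\eps_3$, where $\eps_0$ bounds the probability of an atypical pair. Uyematsu and Matsuta \cite{um} and Warsi \cite{warsi} later expressed the achievability conditions through smooth max-entropies as well. What then separates the two sides, apart from the smoothing parameter, is the additive overhead.

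A parallel line of work starts from the information-spectrum bounds of Miyake and Kanaya \cite{mk}. It includes the second-order analysis of Tan and Kosut \cite{tk}, the linear programming converse of Jose and Kulkarni \cite{jk}, and the random coding union bound of Chen, Effros and Kostina \cite{cek}, which is tight to third order for memoryless sources under non-degeneracy conditions. The achievability proofs in all these papers average over uniform binning or hashing. As far as we know, the smallest overhead that suffices for every source has not been determined.

For point-to-point channels, Barman and Fawzi \cite{bf} found the exact worst-case ratio, $1-1/e$, between the optimal success probability and its linear programming converse. The closest work with two parties is that of Fawzi and Ferm\'e \cite{ff}. They give a $(1-1/e)^2$-approximation algorithm for the densest quotient graph problem, which is the same as optimal distributed encoding of a source that is uniform on its support.

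In this paper we determine the best error bound that can replace $\eps_0+\eps_1+\eps_2+\eps_3$, provided that $\eps_1,\eps_2\le1/2$ and $3\eps_3\le\min\{\eps_1,\eps_2\}$. The answer has a closed form and is at most $\eps_0+\frac{6}{11}\max\{\eps_1,\eps_2\}$, so the three kinds of collision need not add up. The range covers the case in which each encoder adds at least $\log3$ bits to a point of the outer bound. It does not cover the equal split $\eps_1=\eps_2=\eps_3$, for which we prove only the lower bound.

The extremal source is a cross. In each of its pairs, one symbol has many partners and the other has few. Whatever the encoders do, a fixed fraction of the message pairs can never be sent, and the source is crowded into the rest. Our code shows that no source is worse. It gives selected symbols distinct labels and bins the others with a bias away from the busy labels. Non-uniform binning was studied earlier, for error exponents, by Merhav \cite{merhav}. Our way of sharing a message pair among competing source pairs was suggested by the random-priority analysis of online matching in Ref.~\cite{djk}, although no result of that paper is used.

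\section{Definition of various quantities}

All alphabets are finite, $\log$ has base $2$, and $\ln$ is the natural logarithm. For $(X,Y)\sim P_{XY}$, let
\begin{align}
H_0(X,Y)&:=\log|\{(x,y):P_{XY}(x,y)>0\}|,\\
H_0(X|Y)&:=\log\max_y|\{x:P_{XY}(x,y)>0\}|.
\end{align}
The smooth versions $H_0^\eps$ are the minima of these quantities over all $(\bar X,\bar Y)$ with $\Pr\{(\bar X,\bar Y)\ne(X,Y)\}\le\eps$. The entropies $H_\infty$ and $H_{-\infty}$ are the negative logarithms of the largest probability and of the smallest positive probability, respectively.

Our bounds involve the decreasing function
\begin{equation}
\varphi(s):=\frac{1-e^{-s}}{s}=\int_0^1e^{-\tau s}\,d\tau .
\end{equation}
For $0<\eps_3\le\min\{\eps_1,\eps_2\}$, we define $\lambda>0$ by
\begin{equation}
\label{lam}
\frac1\lambda:=\min_{0\le r\le1}\left\{\frac{r}{\eps_1}+\frac{1-r}{\eps_2}-\frac{\eps_3}{\eps_1\eps_2}\,r(1-r)\right\}.
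\end{equation}
Taking $r\in\{0,1\}$ in one direction, and using $r(1-r)\le1/4$ in the other, gives
\begin{equation}
\label{lamrange}
1\le\frac{\lambda}{\max\{\eps_1,\eps_2\}}\le\left(1-\frac{\eps_3}{4\min\{\eps_1,\eps_2\}}\right)^{-1}.
\end{equation}

\section{Distributed encoding of correlated sources}

Alice observes $X$ and Bob observes $Y$. Each sends one label to Charlie, who must recover both symbols.

\begin{definition}
An $(M_1,M_2)$ code consists of a shared random variable $U$ independent of $(X,Y)$, encoders $f_1(x,U)$ and $f_2(y,U)$ with values in sets of sizes $M_1$ and $M_2$, and a decoder $g$. Its error is
\[
\Pr\{g[f_1(X,U),f_2(Y,U),U]\ne(X,Y)\}.
\]
\end{definition}

We call a pair of labels a \emph{cell}. For fixed encoders, a set of source pairs \emph{occupies} the cells to which its members are mapped.

\begin{definition}
\label{sparse}
A set $\cS\subseteq\cX\times\cY$ is $(\eps_1,\eps_2,\eps_3)$-\emph{sparse} for $(M_1,M_2)$ if
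\begin{align}
|\{x:(x,y)\in\cS\}|&\le\eps_1M_1\quad\text{for all }y,\label{s1}\\
|\{y:(x,y)\in\cS\}|&\le\eps_2M_2\quad\text{for all }x,\label{s2}\\
|\cS|&\le\eps_3M_1M_2.\label{s3}
\end{align}
Consider all $M_1$, $M_2$ and $P_{XY}$ for which some such set has probability at least $1-\eps_0$. The \emph{worst-case error} $P_e^*(\eps_0,\eps_1,\eps_2,\eps_3)$ is the supremum, over these instances, of the least error of an $(M_1,M_2)$ code.
\end{definition}

This definition covers the hypotheses of the earlier theorems. On the typical set of Ref.~\cite{shw} one has $P_{XY}\ge2^{-\xi}$, $P_X\le2^{-\xi_X}$ and $P_Y\le2^{-\xi_Y}$ for certain thresholds, and the rate conditions there read
\begin{align}
\log M_1&\ge\xi-\xi_Y-\log\eps_1,\nonumber\\
\log M_2&\ge\xi-\xi_X-\log\eps_2,\label{shwcond}\\
\log (M_1M_2)&\ge\xi-\log\eps_3.\nonumber
\end{align}
These make the typical set sparse. One may also replace $\xi-\xi_Y$, $\xi-\xi_X$ and $\xi$ by $H_0^\eta(X|Y)$, $H_0^\eta(Y|X)$ and $H_0^\eta(X,Y)$. The intersection of the three smoothed supports is then a sparse set of probability at least $1-3\eta$, as in Ref.~\cite{warsi}.

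\subsection{Results}

\begin{theorem}
\label{main}
Let $0\le\eps_0<1$ and $0<\eps_3\le\min\{\eps_1,\eps_2\}$, and let $\lambda$ be given by \eqref{lam}.

\noindent{\bf Lower bound}: We have
\begin{equation}
\label{lb}
P_e^*(\eps_0,\eps_1,\eps_2,\eps_3)\ge1-(1-\eps_0)\varphi(\lambda).
\end{equation}
For $\eps_0=0$, this holds even among sources that are uniform on their support.

\noindent{\bf Achievability}: Assume in addition that
\begin{equation}
\label{range}
\eps_1,\eps_2\le\tfrac12,\qquad3\eps_3\le\min\{\eps_1,\eps_2\}.
\end{equation}
Then equality holds in \eqref{lb}. Moreover, for every sparse set $\cS$ there is an $(M_1,M_2)$ code that recovers each pair in $\cS$ with probability at least $\varphi(\lambda)$ over $U$.
\end{theorem}

The lower bound also applies to conditions \eqref{shwcond} themselves. Without smoothing, the typical set is the support, and its thresholds are $\xi=H_{-\infty}(X,Y)$, $\xi_X=H_\infty(X)$ and $\xi_Y=H_\infty(Y)$. For a source uniform on $\cS$, \eqref{shwcond} is then identical to \eqref{s1}--\eqref{s3}.

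Next we express the result as a distance between rate regions. Let $\cO_{\eps_0}(P_{XY})$ be the set of real pairs $(\ell_1,\ell_2)$ for which some set of probability at least $1-\eps_0$ satisfies \eqref{s1}--\eqref{s3} with right-hand sides $2^{\ell_1}$, $2^{\ell_2}$ and $2^{\ell_1+\ell_2}$. These are the three lower bounds of Ref.~\cite{shw} with one common smoothing.

The region is an outer bound. Indeed, given a code with error at most $\eps_0$, fix the best value of $U$. The correctly decoded pairs lie in distinct cells, so they witness $(\log M_1,\log M_2)\in\cO_{\eps_0}(P_{XY})$.

\begin{definition}
An overhead $\Delta$ is $(\eps_0,\eps)$-\emph{sufficient} if, for every source, every $(\ell_1,\ell_2)\in\cO_{\eps_0}(P_{XY})$ and all integers $M_i\ge2^{\ell_i+\Delta}$, there is an $(M_1,M_2)$ code with error at most $\eps$.
\end{definition}

\begin{corollary}
\label{overhead}
Let $0\le\eps_0<\eps<1$, and suppose that $\delta:=(\eps-\eps_0)/(1-\eps_0)\le0.16$. The least $(\eps_0,\eps)$-sufficient overhead is
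\begin{equation}
\label{dstar}
\Delta^*=\log\left[\frac14+\frac1{\varphi^{-1}(1-\delta)}\right].
\end{equation}
As $\delta\to0$, we have $2^{\Delta^*}=\frac1{2\delta}-\frac1{12}+O(\delta)$.
\end{corollary}

Unequal overheads $\Delta_1,\Delta_2\ge\log3$ correspond to $\eps_i=2^{-\Delta_i}$, $i=1,2$, and $\eps_3=\eps_1\eps_2$. If $2^{\Delta_2}\ge2^{\Delta_1}+1$, the minimum in \eqref{lam} is at $r=1$, so $\lambda=\eps_1$. Beyond this point, further bits from Bob do not reduce the worst-case error at all.

\subsection{Proofs of the results}

We start with two elementary lemmas. The first gives the meaning of $\lambda$. A fraction $a$ of the rows and a fraction $b$ of the columns of a table together cover a fraction $a+b-ab$ of its cells, and $\lambda$ is the largest possible average load on such a cross.

\begin{lemma}
\label{cross}
If $a,b\ge0$ and $a\eps_2+b\eps_1\le\eps_3$, then
\begin{equation}
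\label{crossineq}
a\eps_2+b\eps_1\le\lambda(a+b-ab).
\end{equation}
There are $a,b\in[0,1]$ for which both sides equal $\eps_3$.
\end{lemma}
\begin{IEEEproof}
Let $s=a\eps_2+b\eps_1$, which we may assume positive, and let $r=b\eps_1/s$. Then
\[
\frac{a+b-ab}{s}=\frac r{\eps_1}+\frac{1-r}{\eps_2}-\frac{s}{\eps_1\eps_2}\,r(1-r)\ge\frac1\lambda .
\]
Equality holds when $s=\eps_3$ and $r$ attains the minimum in \eqref{lam}. In that case $a\le\eps_3/\eps_2\le1$ and $b\le\eps_3/\eps_1\le1$.
\end{IEEEproof}

\begin{lemma}
\label{trap}
For $\mu>0$ and $0\le s\le t\le1$,
\begin{equation}
\int_0^se^{-\tau\mu}\,d\tau+(t-s)\,\frac{e^{-s\mu}+e^{-\mu}}2\ge t\,\varphi(\mu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both sides are affine in $t$. The inequality holds at $t=s$ because $e^{-\tau\mu}$ is decreasing. It holds at $t=1$ because the trapezoid rule overestimates the integral of a convex function over $[s,1]$.
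\end{IEEEproof}

\subsection{Proof of the lower bound in Theorem \ref{main}}

Take $a,b$ from the equality case of Lemma \ref{cross}. Let $M_1=M_2=M\to\infty$ and $N=\lceil M^{3/2}\rceil$. The alphabet $\cX$ has $\lfloor aM\rfloor$ \emph{heavy} symbols and $N$ \emph{light} symbols. The alphabet $\cY$ has $\lfloor bM\rfloor$ heavy symbols and $N$ light symbols.

Form $\cS$ by including pairs independently. A pair with $x$ heavy and $y$ light is included with probability $(1-M^{-1/3})\eps_2M/N$. A pair with $x$ light and $y$ heavy is included with probability $(1-M^{-1/3})\eps_1M/N$. No other pair is included. Write $q(x,y)$ for these probabilities.

A heavy $x$ has $(1-M^{-1/3})\eps_2M$ partners on average, a heavy $y$ has $(1-M^{-1/3})\eps_1M$, and a light symbol has $O(\sqrt M)$. By the Chernoff bound, each symbol violates \eqref{s1} or \eqref{s2} with probability $e^{-\Omega(M^{1/3})}$. Hence both conditions hold with probability tending to one. They imply \eqref{s3}, because every pair contains a heavy symbol and $a\eps_2+b\eps_1=\eps_3$. With probability tending to one we also have
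\begin{equation}
\label{size}
|\cS|\ge(1-o(1))\,\eps_3M^2 .
\end{equation}

Now fix deterministic encoders. The set $\cS$ occupies the cell $(i,j)$ with probability $1-e^{-h_{ij}}$, where $h_{ij}$ is the sum of $-\ln(1-q(x,y))$ over the pairs mapped to that cell. Since $\max q\to0$,
\[
\sum_{i,j}h_{ij}=(1+o(1))\,\eps_3M^2 ,
\]
and this sum does not depend on the encoders.

We have $h_{ij}=0$ unless $i$ or $j$ is the label of a heavy symbol. Thus at most $(a+b-ab)M^2=\eps_3M^2/\lambda$ of the $h_{ij}$ are nonzero. If $n$ nonnegative numbers $h_k$ have sum $h$, then $\sum_k(1-e^{-h_k})\le n(1-e^{-h/n})=h\varphi(h/n)$ by concavity, and this bound increases with $n$. The expected number of occupied cells is therefore at most
\begin{equation}
\label{occ}
(1+o(1))\,\eps_3M^2\varphi(\lambda).
\end{equation}

Different cells receive disjoint sets of pairs, so they are occupied independently. By Hoeffding's inequality, the number of occupied cells exceeds its mean by $M^{1.9}$ with probability at most $\exp(-2M^{1.8})$. There are at most $M^{2N+2M}=\exp(O(M^{3/2}\ln M))$ pairs of encoders. Consequently there is a sparse set $\cS$ that satisfies \eqref{size} and obeys the bound \eqref{occ} under \emph{every} pair of encoders.

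Let the source be uniform on this set. For each value of $U$, Charlie recovers at most one pair per occupied cell. His success probability is thus at most $\varphi(\lambda)+o(1)$, which proves \eqref{lb} for $\eps_0=0$.

For $\eps_0>0$, give $\cS$ total probability $1-\eps_0$ and spread the rest uniformly over $M^3$ pairs of new symbols. At most $M^2$ of the new pairs are recovered. The success probability is then at most $(1-\eps_0)\varphi(\lambda)+o(1)$, as required.

\subsection{Proof of achievability in Theorem \ref{main}}

Assume \eqref{range}, and fix a nonempty sparse set $\cS$. We regard $\cX$ and $\cY$ as disjoint. By \eqref{lamrange},
\begin{equation}
\label{lamsmall}
\max\{\eps_1,\eps_2\}\le\lambda\le\tfrac{12}{11}\max\{\eps_1,\eps_2\}\le\tfrac6{11}.
\end{equation}
We shall construct random encoders such that the number $N(\cT)$ of cells occupied by $\cT$ satisfies
\begin{equation}
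\label{goal}
\E N(\cT)\ge\varphi(\lambda)\,|\cT|\quad\text{for every }\cT\subseteq\cS .
\end{equation}
Define the normalized degrees
\begin{align*}
d(x)&:=|\{y:(x,y)\in\cS\}|/M_2\le\eps_2,\\
d(y)&:=|\{x:(x,y)\in\cS\}|/M_1\le\eps_1.
\end{align*}
For any symbol $z$, put $p(z):=\min\{1,d(z)/\eps_3\}$ and
\begin{equation}
\lambda_z:=\begin{cases}(1+p(z))\lambda/3&\text{if }p(z)<1,\\ \lambda&\text{if }p(z)=1.\end{cases}
\end{equation}
The encoders are built in three steps.

\begin{enumerate}
\item {\bf Choice of leaders}. By \eqref{s3}, $\sum_xp(x)\le M_1$. Place disjoint half-open intervals of lengths $p(x)$ in $[0,M_1)$. Select the symbols whose intervals meet a uniformly shifted copy of the integers. This is systematic sampling \cite{madow}: it selects $x$ with probability $p(x)$, and it selects at most $M_1$ symbols.

Add dummy symbols of degree zero to obtain a set $\cL_1$ of exactly $M_1$ \emph{leaders}. Independently, choose a set $\cL_2$ of $M_2$ leaders for Bob in the same way. All other symbols are \emph{followers}. The letters $u$ and $v$ will denote members of $\cL_1$ and $\cL_2$.

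\item {\bf Ownership of pairs}. A pair of $\cS$ containing exactly one leader is owned by that leader. A pair $(u,v)\in\cS$ of two leaders is shared: $u$ owns a fraction $\theta_{uv}\in[0,1]$ of it, and $v$ owns the rest. Let $M_2\nu_1(u)$ and $M_1\nu_2(v)$ be the total amounts owned by $u$ and by $v$. Then $\nu_1(u)\le d(u)$ and $\nu_2(v)\le d(v)$.

\item {\bf Binning}. The label sets are $\cL_1$ and $\cL_2$, and each leader is its own label. Each follower in $\cX$ gets the label $u$ with probability $\rho_1(u)/M_1$. Each follower in $\cY$ gets the label $v$ with probability $\rho_2(v)/M_2$. Given the leaders, all these choices are independent.
\end{enumerate}

It remains to specify $\theta$, $\rho_1$ and $\rho_2$. The loads that $u$ and $v$ put on their common cell, and the total load, are
\begin{gather*}
A_{uv}:=\nu_1(u)\rho_2(v),\qquad B_{uv}:=\nu_2(v)\rho_1(u),\\
\Lambda_{uv}:=A_{uv}+B_{uv}.
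\end{gather*}

\begin{lemma}
\label{balance}
For every choice of leaders there are shares $\theta_{uv}$ and nonnegative functions $\rho_1,\rho_2$, each with average one, such that the following hold.
\begin{enumerate}
\item[(i)] $\rho_1\le\lambda/\eps_1$ and $\rho_2\le\lambda/\eps_2$.
\item[(ii)] Let $(u,v)\in\cS$. If $\theta_{uv}>0$, then $A_{uv}\ge B_{uv}$ and $\Lambda_{uv}\le\lambda_u$. If $\theta_{uv}<1$, then $B_{uv}\ge A_{uv}$ and $\Lambda_{uv}\le\lambda_v$.
\item[(iii)] For every $u$ and every $v$, respectively,
\[
\sum_{v}\frac{\rho_2(v)}{M_2}\Lambda_{uv}\le\lambda_u,\qquad
\sum_{u}\frac{\rho_1(u)}{M_1}\Lambda_{uv}\le\lambda_v .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $\theta$, let $a$ be the average of $\nu_1(u)/\eps_2$ and let $b$ be the average of $\nu_2(v)/\eps_1$. Counting owned pairs gives $a\eps_2+b\eps_1\le\eps_3$, so $a,b\le1/3$. For $\kappa\in[0,1]$, set
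\begin{align*}
\rho_1(u)&:=\frac{1-\kappa\,\nu_1(u)/\eps_2}{1-\kappa a},\\
\rho_2(v)&:=\frac{1-(1-\kappa)\,\nu_2(v)/\eps_1}{1-(1-\kappa)b}.
\end{align*}
These functions are nonnegative and have average one. Let
\[
D_1:=\kappa a-1+\frac{\eps_1}\lambda,\qquad D_2:=(1-\kappa)b-1+\frac{\eps_2}\lambda .
\]
Lemma \ref{cross} says that $bD_1+aD_2\le0$.

Write $[s]$ for the point of $[0,1]$ nearest to $s$. The map
\[
\theta_{uv}\mapsto[\theta_{uv}+A_{uv}-B_{uv}],\qquad\kappa\mapsto[\kappa+D_2-D_1]
\]
is a continuous map of a finite-dimensional cube to itself. By Brouwer's theorem it has a fixed point, and we use that point. There, $\theta_{uv}>0$ implies $A_{uv}\ge B_{uv}$, and $\theta_{uv}<1$ implies $B_{uv}\ge A_{uv}$.

Suppose that $D_1>0$. Since $\eps_1\le\lambda$, this forces $\kappa>0$ and $a>0$. At a fixed point with $\kappa>0$ we have $D_2\ge D_1$. Hence $bD_1+aD_2>0$, a contradiction. Thus $D_1\le0$, and symmetrically $D_2\le0$. The denominators of $\rho_1$ and $\rho_2$ are therefore at least $\eps_1/\lambda$ and $\eps_2/\lambda$, which proves (i).

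With $\alpha=\nu_1(u)/\eps_2$ and $\beta=\nu_2(v)/\eps_1$, both in $[0,1]$, the same bounds give
\begin{align*}
\Lambda_{uv}&\le\lambda\left[\alpha(1-(1-\kappa)\beta)+\beta(1-\kappa\alpha)\right]\\
&=\lambda(\alpha+\beta-\alpha\beta)\le\lambda .
\end{align*}
This proves the remaining claims about $u$ when $p(u)=1$.

If $p(u)<1$, then $\nu_1(u)\le p(u)\eps_3$. By (i) and \eqref{range}, $A_{uv}\le p(u)\lambda/3$ for every $v$. So $\theta_{uv}>0$ implies $\Lambda_{uv}\le2A_{uv}\le\lambda_u$. Also, $\rho_2$ is a nonincreasing affine function of $\nu_2$ and has average one. The average of $\rho_2\nu_2$ is thus at most the average of $\nu_2$, which is at most $\eps_3$. Hence
\[
\sum_v\frac{\rho_2(v)}{M_2}\Lambda_{uv}\le\frac{p(u)\lambda}3+\rho_1(u)\eps_3\le\lambda_u .
\]
The claims about $v$ follow by symmetry.
\end{IEEEproof}

We now count occupied cells, beginning with the pairs that contain a leader. Here there is no room for a loss, since these pairs make up the whole source in the extremal case.

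\begin{lemma}
\label{owned}
Fix the leaders, and let $\cT\subseteq\cS$. Let $n_z$ be the amount of $\cT$ owned by the leader $z$. The expected number of cells occupied by the pairs of $\cT$ that contain a leader is at least $\sum_zn_z\varphi(\lambda_z)$.
\end{lemma}
\begin{IEEEproof}
Choose $0\le s_u\le t_u\le1$ so that $u$ has $s_uM_2\nu_1(u)$ follower partners in $\cT$ and $n_u=t_uM_2\nu_1(u)$. Define $s_v$ and $t_v$ in the same way, using $M_1\nu_2(v)$. For a leader $z$, let
\[
m_z:=\tfrac12\left(e^{-s_z\lambda_z}+e^{-\lambda_z}\right).
\]
Fix a cell $(u,v)$, and drop the subscripts of $A$, $B$ and $\Lambda$. Let $Q_{uv}$ be the probability that the cell is occupied by a pair of $\cT$ containing a leader. Put
\[
G_{uv}:=A\int_0^{s_u}e^{-\tau\Lambda}\,d\tau+B\int_0^{s_v}e^{-\tau\Lambda}\,d\tau .
\]
We claim that
\begin{equation}
\label{cell}
Q_{uv}\ge G_{uv}+\mathbf 1_{\{(u,v)\in\cT\}}\left[\theta_{uv}m_u+(1-\theta_{uv})m_v\right].
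\end{equation}
If $\Lambda=0$, this holds because $G_{uv}=0$ and $m_u,m_v\le1$. Otherwise
\begin{equation}
\label{mix}
1-G_{uv}=\frac A\Lambda e^{-s_u\Lambda}+\frac B\Lambda e^{-s_v\Lambda}.
\end{equation}

First let $(u,v)\notin\cT$. The cell is occupied if a follower partner of $u$ in $\cT$ gets the label $v$, or a follower partner of $v$ in $\cT$ gets the label $u$. These events, one for each such follower, are independent, and their probabilities sum to $s_uA+s_vB$. Therefore
\[
1-Q_{uv}\le e^{-s_uA-s_vB}\le1-G_{uv},
\]
where the last step is convexity applied to \eqref{mix}.

Next let $(u,v)\in\cT$, so that $Q_{uv}=1$. If $\theta_{uv}>0$, then
\begin{align*}
1-G_{uv}&\overset{a}{\ge}\frac A\Lambda e^{-s_u\Lambda}+\frac B\Lambda e^{-\Lambda}\\
&\overset{b}{\ge}\tfrac12\left(e^{-s_u\Lambda}+e^{-\Lambda}\right)\overset{c}{\ge}m_u ,
\end{align*}
where $a$ uses $s_v\le1$, and $b$ and $c$ use $A\ge B$ and $\Lambda\le\lambda_u$ from Lemma \ref{balance}(ii). Likewise, $1-G_{uv}\ge m_v$ if $\theta_{uv}<1$. This proves \eqref{cell}.

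Sum \eqref{cell} over all cells, and collect the terms containing $A_{uv}$ as a factor or $m_u$ for one fixed $u$. They total
\begin{align*}
&M_2\nu_1(u)\left[\int_0^{s_u}\sum_v\frac{\rho_2(v)}{M_2}e^{-\tau\Lambda_{uv}}\,d\tau+(t_u-s_u)m_u\right]\\
&\quad\overset{d}{\ge}M_2\nu_1(u)\left[\int_0^{s_u}e^{-\tau\lambda_u}\,d\tau+(t_u-s_u)m_u\right]\\
&\quad\overset{e}{\ge}n_u\varphi(\lambda_u),
\end{align*}
where $d$ follows from Jensen's inequality and Lemma \ref{balance}(iii), and $e$ follows from Lemma \ref{trap}. The terms belonging to each $v$ are bounded in the same way.
\end{IEEEproof}

Keep the leaders fixed, and let $(x,y)\in\cS$ be a pair of two followers. Write $p=p(x)$ and $q=p(y)$. Both are less than one. By Lemma \ref{balance}(i), $x$ gets the same label as a given $x'\ne x$ with probability at most $\lambda/(\eps_1M_1)$. Independently, $y$ gets the same label as a given $y'\ne y$ with probability at most $\lambda/(\eps_2M_2)$.

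Take a union bound over the other pairs of $\cS$, according to whether they share neither symbol, share $x$, or share $y$. By \eqref{range} and \eqref{lamsmall}, the probability that $(x,y)$ is not the only pair of $\cS$ in its cell is at most
\begin{equation}
\label{alone}
\frac{\lambda^2\eps_3}{\eps_1\eps_2}+\frac{\lambda\,d(x)}{\eps_2}+\frac{\lambda\,d(y)}{\eps_1}
\le\lambda\left(\frac4{11}+\frac{p+q}3\right).
\end{equation}
A pair that is alone adds a cell not counted in Lemma \ref{owned}. Given the leaders, the expectation of $N(\cT)$ is thus at least $\sum_{(x,y)\in\cT}w(x,y)$, where
\[
w(x,y):=\begin{cases}
\varphi(\lambda)&\text{if both are leaders},\\
\varphi(\lambda_x)&\text{if only $x$ is a leader},\\
\varphi(\lambda_y)&\text{if only $y$ is a leader},\\
1-\lambda\left(\frac4{11}+\frac{p+q}3\right)&\text{otherwise}.
\end{cases}
\]
In the first case we have used $\lambda_x,\lambda_y\le\lambda$.

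We now average over the leaders and show that $\E w(x,y)\ge\varphi(\lambda)$. If $p=1$ or $q=1$, the last case never occurs, and there is nothing to prove. Suppose that $p,q<1$. Since $\lambda\le6/11$,
\[
\varphi(\lambda)\le1-\frac\lambda2+\frac{\lambda^2}6\le1-\frac{9\lambda}{22}.
\]
For $0\le s\le\lambda$, Jensen's inequality with the density $2\tau$ gives
\[
-\varphi'(s)=\int_0^1\tau e^{-\tau s}\,d\tau\ge\tfrac12e^{-2s/3}\ge\tfrac12e^{-4/11}>\tfrac13 .
\]
Hence $\varphi(\lambda_x)\ge\varphi(\lambda)+\lambda(2-p)/9$, and similarly for $y$. The symbols $x$ and $y$ become leaders independently, so
\begin{align*}
\frac{\E w(x,y)-\varphi(\lambda)}\lambda
&\ge(1-p)(1-q)\left(\frac1{22}-\frac{p+q}3\right)\\
&\quad+p(1-q)\frac{2-p}9+q(1-p)\frac{2-q}9\\
&=(1-q)\psi(p)+(1-p)\psi(q),
\end{align*}
where
\begin{align*}
\psi(p)&:=(1-p)\left(\frac1{44}-\frac p3\right)+\frac{p(2-p)}9\\
&=\frac{88p^2-53p+9}{396}.
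\end{align*}
Since $53^2=2809<3168=4\cdot88\cdot9$, the function $\psi$ is positive. This proves \eqref{goal}.

Finally, let $P_{XY}$ be any source, and let Charlie output a most probable pair of $\cS$ in the received cell. Put $\cT_\tau:=\{(x,y)\in\cS:P_{XY}(x,y)>\tau\}$. The largest probability of a pair of $\cS$ in a cell exceeds $\tau$ exactly when $\cT_\tau$ occupies that cell. The success probability is therefore at least
\[
\int_0^\infty\E N(\cT_\tau)\,d\tau\ge\varphi(\lambda)\int_0^\infty|\cT_\tau|\,d\tau=\varphi(\lambda)P_{XY}(\cS).
\]
This gives equality in \eqref{lb}.

In particular, every distribution on $\cS$ has a deterministic code with success probability at least $\varphi(\lambda)$. There are finitely many deterministic codes. By von Neumann's minimax theorem, some mixture of them recovers each pair of $\cS$ with probability at least $\varphi(\lambda)$. Letting $U$ select the code completes the proof of Theorem \ref{main}.

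\subsection{Proof of Corollary \ref{overhead}}

For $\Delta\ge0$, take $\eps_1=\eps_2=2^{-\Delta}$ and $\eps_3=2^{-2\Delta}$. The minimum in \eqref{lam} is at $r=1/2$, so $1/\lambda=2^\Delta-1/4$.

A sparse set of probability at least $1-\eps_0$ exists exactly when $(\log M_1-\Delta,\log M_2-\Delta)\in\cO_{\eps_0}(P_{XY})$. This region is closed under increasing either coordinate. Hence $\Delta$ is $(\eps_0,\eps)$-sufficient if and only if $P_e^*\le\eps$.

The right-hand side of \eqref{lb} is strictly decreasing in $\Delta$ and equals $\eps$ at $\Delta=\Delta^*$. So no $\Delta\in[0,\Delta^*)$ is sufficient, and by monotonicity no negative $\Delta$ is sufficient either.

At $\Delta=\log3$ we have $\lambda=4/11$ and $1-\varphi(\lambda)=0.1616\ldots>\delta$. Thus $\Delta^*>\log3$, condition \eqref{range} holds at $\Delta^*$, and $\Delta^*$ is sufficient. The expansion follows from $\delta=\lambda/2-\lambda^2/6+O(\lambda^3)$, which gives $1/\lambda=1/(2\delta)-1/3+O(\delta)$.

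\section{Source-independent encoders}

The encoders above depend on $\cS$. We now show that some dependence on the source is necessary. Call a pair of encoders \emph{source-independent} if $U$, $f_1$ and $f_2$ are specified before the source is. The decoder may still depend on the source, and the error is averaged over $U$. Uniform binning and two-universal hashing are examples.

\begin{theorem}
\label{hash}
Let $\eps_1,\eps_2\in(0,1]$ and $\eps_3\ge\eps_1\eps_2$. Let $M_1=M_2=M$ and $|\cX|=|\cY|=M^3$. For any source-independent encoders, there is a source with $(\eps_1,\eps_2,\eps_3)$-sparse support on which every decoder has error at least
\begin{equation}
\label{hashlb}
1-\varphi(\eps_1)\varphi(\eps_2)-o(1)
\end{equation}
as $M\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $K_i=\lfloor\eps_iM\rfloor$. Choose uniformly and independently subsets $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$ of sizes $K_1$ and $K_2$. The set $\cX'\times\cY'$ is sparse. Let the source be uniform on it. For a fixed value of $U$, the success probability is at most $|f_1(\cX')|\,|f_2(\cY')|/(K_1K_2)$.

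Let $\pi_j$ be the fraction of $\cX$ that has the label $j$. By concavity, the expected number of distinct labels among $K_1$ independent uniform symbols is
\[
\sum_j\left[1-(1-\pi_j)^{K_1}\right]\le M\left[1-(1-1/M)^{K_1}\right].
\]
These symbols are distinct with probability at least $1-1/M$, and conditioned on this event they form a uniform subset. Hence $\E|f_1(\cX')|/K_1\le\varphi(\eps_1)+o(1)$, uniformly in $f_1$. The same argument applies to $f_2$.

Multiplying the two bounds and averaging over $U$ bounds the success probability, averaged over the sources, by $\varphi(\eps_1)\varphi(\eps_2)+o(1)$. Some choice of $\cX'$ and $\cY'$ does no better than this average.
\end{IEEEproof}

The following table compares the error probabilities for $\eps_0=0$ and an overhead of $\Delta$ bits per encoder.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $\Delta=2$ & $\Delta=3$ & $\Delta=4$\\
\hline
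Union bound $\eps_1+\eps_2+\eps_3$ & 0.563 & 0.266 & 0.129\\
Lower bound \eqref{hashlb} for hashing & 0.217 & 0.116 & 0.060\\
Exact worst-case error & 0.122 & 0.062 & 0.031\\
\hline
\end{tabular}
\end{center}

For a target error $\eps\to0$, the union bound asks for an overhead of $\log(2/\eps)+o(1)$. Source-independent encoders need at least $\log(1/\eps)-o(1)$, however they are analyzed. The optimal overhead is $\log(1/(2\eps))+o(1)$.

\section{Conclusions}

For two encoders and parameters satisfying \eqref{range}, we have found exactly how far the one-shot Slepian-Wolf error bound of Ref.~\cite{shw} can be improved in the worst case over sparse sets. The sum $\eps_0+\eps_1+\eps_2+\eps_3$ can be replaced by $1-(1-\eps_0)\varphi(\lambda)$, and a random cross shows that it can be replaced by nothing smaller.

Condition \eqref{range} is needed in our proof to control the pairs that contain no leader. The lower bound does not need it. For example, with zero overhead and no smoothing it gives a worst-case error of at least $1-\frac34(1-e^{-4/3})\approx0.448$. We do not know whether \eqref{lb} is tight for $0\le\Delta<\log3$, or more generally outside \eqref{range}.

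\end{document}
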